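# Stochastic Rank-1 Bandits with Many Factors: A Quasi-Polynomial Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stochastic rank-1 bandit of Katariya et al., the reward is a product of independent unobserved values, one for each factor of the chosen arm. With $d$ factors, the regret of existing algorithms, measured relative to the optimal reward, is exponential in $d$. We determine how far this can be improved when all values lie in a known interval $[\beta,1]$. Collecting a constant fraction of the optimal reward takes $\exp((1+o(1))\log^2 d/\log\log d)$ steps in the worst case. At horizon $n=\exp(d^\alpha)$, for $\alpha\in(0,1]$, the minimax relative regret is $n^{1/(1+\alpha)+o(1)}$. For any fixed gap $\Delta$ outside a sequence of thresholds, the optimal relative regret is $\Theta(d^m\log n)$. The integer $m$ is given by a moment problem and grows as $\log(1/\Delta)/\log\log(1/\Delta)$. In the original matrix problem, the price that each row pays for weak columns is polylogarithmic rather than polynomial.

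## 1 Introduction

We ask how much a learning agent gains from knowing that its reward is a product of independent random variables. Katariya et al. [1] introduced this model for two factors, such as a population segment and a marketing channel. Their algorithm, `Rank1Elim`, has $O((K+L)\mu^{-2}\Delta^{-1}\log n)$ regret on a $K\times L$ matrix, where $\Delta$ is the smallest gap and $\mu$ is the smaller of the average row value and the average column value.

The term $\mu$ appears because a row is seen only after it has been multiplied by a column. This effect is mild with two factors and severe with many. For example, suppose that a manufacturer chooses one of $K$ settings at each of $d$ stages, every stage retains a random fraction of its input, and only the final yield is measured. Even if every fraction is above one half, the effect of one stage is scaled by a noisy and exponentially small number.

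Katariya et al. point to a way out. The logarithm of the reward is a sum, which suggests using a linear bandit. Could an algorithm of this kind have regret polynomial in $d$, $K$, and $1/\Delta$? We show that no algorithm does, and we find what is achievable instead.

The paper has five results. First, we design `PowerElim`, which estimates small fractional moments of the reward and extrapolates them to the mean. Second, we prove a gap-dependent lower bound of the same form as its upper bound. Third, we determine the minimax regret, which has a sharp quasi-polynomial threshold. Fourth, we identify the exact degree of the dependence on $d$ at a fixed gap. Finally, we return to matrices and show how far the dependence on weak columns can be reduced.

We write $[n]=\{1,\dots,n\}$, $\delta_x$ for the point mass at $x$, and $*$ for convolution. We identify a density with its law. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\beta$ and may change between lines.

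## 2 Setting

There are $d\ge2$ *factors*, each with $K\ge2$ *levels*. Fix $\beta\in(0,1)$, and let $\ell=\log(1/\beta)$ and $r=\min\{\ell,1\}$. Let $\mathcal P$ be the set of probability laws on $[-\ell,0]$, and define $\phi_P(z)=\int e^{zx}\,dP(x)$.

An instance assigns a law $P_{k,i}\in\mathcal P$ to level $i$ of factor $k$. At time $t$, the agent chooses an arm $a_t\in[K]^d$ and observes only its reward
$$Y_t=\prod_{k=1}^d e^{X_{t,k}},$$
where the $X_{t,k}\sim P_{k,a_t(k)}$ are drawn independently. The agent knows $\beta$ and the horizon $n$. For $d=2$, this is the model of [1] with values in $[\beta,1]$.

The expected reward of arm $a$ is $w(a)=\prod_k\phi_{P_{k,a(k)}}(1)$, and $w^*=\max_a w(a)$. Since $w^*$ can be exponentially small, even the worst policy can have a tiny absolute regret. We therefore study the *relative regret*
$$R(n)=\mathbb E\sum_{t=1}^n\Big(1-\frac{w(a_t)}{w^*}\Big).$$
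The regret in [1] is $w^*R(n)$.

The *gap* of a level is $\Delta_{k,i}=\max_j\log\phi_{P_{k,j}}(1)-\log\phi_{P_{k,i}}(1)$. Arm $a$ then has relative regret
$$1-\exp\Big(-\sum_k\Delta_{k,a(k)}\Big)\le\min\Big\{1,\ \sum_k\Delta_{k,a(k)}\Big\}.$$
An instance is *$\Delta$-separated* if all of its nonzero gaps are at least $\Delta$. An algorithm is *uniformly efficient* if $R(n)=o(n^\alpha)$ on every instance and for every $\alpha>0$.

## 3 Naive Solutions

There are two obvious approaches. The first is too slow and the second is biased.

The first is to use an algorithm designed for arbitrary values in $[0,1]$, as in [1–4]. Every such algorithm pays $1/w^*$. To see this, let level 1 of factor $k$ have a random value $W_k$, and let its other levels have value $e^{-\Delta}W_k$. No reward law changes if we move all of $\prod_kW_k$ into factor 1 and give the other factors the constant values $1$ and $e^{-\Delta}$.

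Now alter level $i\ne1$ of factor 1 so that, with probability $w^*$, its value is replaced by $1$. This level becomes optimal. If $w^*\le1/2$, the Kullback–Leibler (KL) divergence per observation is at most $-\log(1-w^*)\le2w^*$. By Lemma 4 in Appendix B, an algorithm that is efficient on all of these instances satisfies
$$\liminf_{n\to\infty}\frac{R(n)}{\log n}\ge\frac{(K-1)(1-e^{-\Delta})}{2w^*}\tag{1}$$
on the original one. This can be exponential in $d$ even when all original values lie in $[\beta,1]$.

The second approach is to run a linear bandit on $\log Y_t$, whose variance is only $O(d)$. An informal remark in Section 3 of [1] says that the expected reward and the expected log-reward have the same maximizer. This is not true in general. A value that is uniform on $\{1/2,1\}$ has a larger mean than the constant $0.72$, but a smaller expected logarithm.

## 4 PowerElim Algorithm

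Our solution lies between these two approaches. By independence, $\mathbb E[Y_t^z\mid a_t=a]$ is a rank-1 tensor for every exponent $z$. At $z=O(d^{-1/2})$, its entries are easy to estimate with small relative error. We estimate them at several exponents and then ask what they imply at $z=1$.

Let
$$\mathcal Z=\Big\{\frac{j}{\sqrt{md}}:1\le j\le m\le d\Big\},\qquad \sigma(z)=e^{d\ell^2z^2/8},\qquad \varepsilon_s(z)=6\sigma(z)2^{-s},$$
and let $B$ be the smallest odd integer that is at least $8\log(Kd^3n^2)$.

> **Algorithm 1: `PowerElim`**
>
> Set $I_k\leftarrow[K]$ for all $k\in[d]$. In stage $s=0,1,\dots$:
>
> 1. *Exploration.* Play $B$ blocks of $K4^s$ steps. In each step, draw $a_t(k)$ uniformly from $I_k$, independently across $k$.
> 2. *Estimation.* For all $k$, $i\in I_k$, and $z\in\mathcal Z$, let $\hat g_{k,i}(z)$ be the median over the blocks of $\frac{|I_k|}{K4^s}\sum_{t\in\text{block}}\mathbb 1\{a_t(k)=i\}Y_t^z$.
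> 3. *Elimination.* Remove from each $I_k$ all levels that are beaten by some level in $I_k$, unless this leaves $I_k$ empty.

A pair $(Q,Q')\in\mathcal P^2$ *fits* levels $(j,i)$ of factor $k$ if
$$e^{-\varepsilon_s(z)}\hat g_{k,i}(z)\phi_Q(z)\le\hat g_{k,j}(z)\phi_{Q'}(z)\le e^{\varepsilon_s(z)}\hat g_{k,i}(z)\phi_Q(z)$$
for all $z\in\mathcal Z$ with $\varepsilon_s(z)\le1$. Level $j$ *beats* level $i$ if no fitting pair satisfies $\phi_{Q'}(1)\ge\phi_Q(1)$. This is a linear feasibility problem in two measures.

The randomized exploration is borrowed from `Rank1Elim`. It scales all levels of a factor by the same unknown function of $z$, which cancels in the test.

## 5 Analysis

Sections 5.1 and 5.2 give the upper and lower bounds. Section 5.3 determines the minimax regret, and Section 5.4 the exact degree in $d$. Section 5.5 discusses matrices.

### 5.1 Upper Bound

Extrapolating from $m$ exponents has a bias $b_m$ and a variance factor $V_m$. We define
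$$b_m=\frac{(2\ell)^{m+1}}{\beta^2(m+1)!}\ \ (m<d),\qquad b_d=0,\qquad V_m=\Big(\frac{C_0d}{m}\Big)^m,$$
where $C_0=576\beta^{-4}e^{2+\ell^2/4}$. The algorithm does not need to know the best $m$.

**Theorem 1.** *For every instance and every $m\in[d]$, `PowerElim` satisfies*
$$R(n)\le d\,b_m n+5d\sqrt{V_mKBn}+1.\tag{2}$$
*If the instance is $\Delta$-separated and $b_m\le\Delta/2$, then also*
$$R(n)\le32\,K\,\frac{\min\{1,d\Delta\}}{\Delta^2}\Big(\frac{C_0d}{m}\Big)^mB+1.\tag{3}$$

*Proof.* The event in Lemma 1 of Appendix A fails with probability at most $1/n$, which contributes at most $1$ to the regret. On that event, Lemma 2 shows that every level played in stage $s$ satisfies
$$\Delta_{k,i}\le b_m+2^{1-s}\sqrt{V_m}.\tag{4}$$
For $s=0$, this holds because $\sqrt{V_m}\ge\ell$.

If step $t$ belongs to stage $s$, then $t\le\frac43BK4^s$. The regret of that step is thus at most $db_m+2d\sqrt{4V_mBK/(3t)}$. Summing over $t$ gives (2).

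Now let the instance be $\Delta$-separated and $b_m\le\Delta/2$. By (4), a suboptimal level played in stage $s$ has $\Delta\le\Delta_{k,i}\le2^{2-s}\sqrt{V_m}$. So only stages with $2^s\le4\sqrt{V_m}/\Delta$ incur regret. Their total length is at most $22BKV_m/\Delta^2$. Their regret is also at most
$$\sum_sBK4^s\cdot d\,2^{2-s}\sqrt{V_m}\le32\,dBKV_m/\Delta.$$
These two bounds give (3). ∎

### 5.2 Lower Bound

The hard instances use half of the factors as noise. In the other half, good and bad levels have different means but share their first $m-1$ log-moments. The noise makes such levels nearly indistinguishable.

Let $f$ be the density on $(-\ell,0)$ proportional to $\exp(-1/(|x|(\ell+x)))$. It is smooth on $\mathbb R$, and all moments of its score $f'/f$ under $f$ are finite. Let $J=\int(f')^2/f$, and let $f_D$ be the $D$-fold convolution of $f$.

**Theorem 2.** *Let $1\le m\le d/2$ and $0<\Delta\le(r/(4m))^m$. There is a $\Delta$-separated instance on which every uniformly efficient algorithm satisfies*
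$$\liminf_{n\to\infty}\frac{R(n)}{\log n}\ge K\,\frac{\min\{1,d\Delta\}}{\Delta^2}\Big(\frac{cd}{m}\Big)^m.$$

This bound has the same form as (3). Since $m$ is arbitrary, no bound of the form $\mathrm{poly}(d,K,1/\Delta)\log n$ is possible.

*Proof.* Let $d_1=\lfloor d/2\rfloor$ and $D=d-d_1$. Lemma 6 gives $P_0,P_1\in\mathcal P$ with $\phi_{P_1}(1)=e^\Delta\phi_{P_0}(1)<1$ and
$$\mathrm{KL}(P_0*f_D\,\|\,P_1*f_D)\le\kappa:=2\Delta^2(8Jm/d)^m.\tag{5}$$
In each of the first $d_1$ factors, give law $P_1$ to level 1 and law $P_0$ to the other levels. Give law $f$ to all levels of the last $D$ factors.

Fix $k\le d_1$ and $i\ne1$, and replace $P_{k,i}$ by $(1-\epsilon)P_1+\epsilon\delta_0$. Level $i$ becomes the only optimal level of factor $k$. Only arms with $a(k)=i$ change, and by data processing their divergence is at most $\kappa-\log(1-\epsilon)$. Let $T_{k,i}$ be the number of pulls of these arms. Lemma 4 and $\epsilon\to0$ give $\liminf\mathbb ET_{k,i}/\log n\ge1/\kappa$.

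By concavity, an arm with $W$ suboptimal levels has regret $1-e^{-\Delta W}\ge(W/d_1)(1-e^{-\Delta d_1})$. Summing over $k$ and $i$,
$$\liminf_{n\to\infty}\frac{R(n)}{\log n}\ge\frac{(K-1)(1-e^{-\Delta d_1})}{\kappa}\ge\frac{K\min\{1,d\Delta\}}{12\kappa}.\qquad∎$$

### 5.3 Minimax Regret

Let $R^*(n)$ be the infimum over algorithms of the supremum of $R(n)$ over instances.

**Theorem 3.** *Let $K\le2^d$, and let $M$ be an integer such that $1\le M\le d/2-5$ and*
$$(dM)^M\le n/K<(d(M+1))^{M+1}.$$
*Then*
$$\Big(1-\frac1d\Big)\Big(1-e^{-d(c/M)^M}\Big)\le\frac{R^*(n)}{n}\le d\Big(\frac CM\Big)^M.$$

*Proof.* The upper bound is trivial for $M\le2$. Otherwise, we apply (2) with $m=M-2\ge M/3$. We have $b_m\le(C/M)^M$, $1/n\le M^{-M}$, and
$$V_mK/n\le(3C_0d/M)^{M-2}(dM)^{-M}\le d^{-2}(C/M)^{2M}.$$
Moreover, $B\le Cd^2$, because $K\le2^d$ and $n\le Kd^{2d}$. This proves the upper bound.

For the lower bound, let $m=M+5$ and $\Delta=(c_1/m)^m$, where $c_1=\min\{r/4,\,1/(4\sqrt J)\}$. Take $d_1,D,P_0,P_1$ as in the proof of Theorem 2. By (5), $\kappa\le(dm)^{-m}$, and hence $\kappa n/K\le d^{-4}$.

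Draw $x$ uniformly from $[K]^{d_1}$. For $0\le k\le d_1$, define instance $(k,x)$ as follows. Level $x(j)$ of each factor $j\le k$ has law $P_1$. All other levels of the first $d_1$ factors have law $P_0$, and all levels of the last $D$ factors have law $f$. Let $\mathbb P_{k,x}$ be the law of the history in this instance.

By the chain rule,
$$\mathrm{KL}(\mathbb P_{k-1,x}\|\mathbb P_{k,x})\le\kappa\,\mathbb E_{k-1,x}T_{k,x(k)}.$$
Since $\mathbb P_{k-1,x}$ does not depend on $x(k)$, the right side averages to $\kappa n/K$. By Pinsker's inequality, Jensen's inequality, and the triangle inequality, the total variation distance between $\mathbb P_{0,x}$ and $\mathbb P_{d_1,x}$ is on average at most $d_1d^{-2}\le1/(2d)$.

Let $F_x$ be the average relative regret of the $n$ chosen arms, evaluated in instance $(d_1,x)$. Under $\mathbb P_{0,x}$, the history is independent of $x$. So the mean of $F_x$, averaged over $x$, is
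$$1-\Big(\frac{1+(K-1)e^{-\Delta}}{K}\Big)^{d_1}\ge y:=1-\Big(\frac{1+e^{-\Delta}}2\Big)^{d_1}.$$
Also, $0\le F_x\le1-e^{-\Delta d_1}\le2y$, by the convexity of $t\mapsto t^{d_1}$. Changing the measure to $\mathbb P_{d_1,x}$ therefore gives $R^*(n)/n\ge y-2y/(2d)$.

Finally, $(1+e^{-\Delta})/2\le e^{-\Delta/4}$ and $d_1\ge d/3$. Thus $y\ge1-e^{-d\Delta/12}$, where $\Delta/12\ge(c/M)^M$. ∎

**Corollary 1.** *Fix $K$ and $\beta$, and let $d\to\infty$.*

*(a) Let $\log n\sim\zeta\log^2d/\log\log d$ for a constant $\zeta>0$. Then $R^*(n)/n\to1$ if $\zeta<1$, and $R^*(n)/n=d^{1-\zeta+o(1)}\to0$ if $\zeta>1$.*

*(b) Let $\log n\sim d^\alpha$ for $\alpha\in(0,1]$. Then $R^*(n)=n^{1/(1+\alpha)+o(1)}$.*

*Proof.* In (a), $M\sim\zeta\log d/\log\log d$, so $M\log M\sim\zeta\log d$. In (b), $M\sim d^\alpha/((1+\alpha)\log d)$, so $M\log M\sim\frac{\alpha}{1+\alpha}\log n$. Substitute these into Theorem 3. ∎

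### 5.4 Exact Degree

At a fixed gap, the optimal regret is polynomial in $d$. Its degree is the number of log-moments needed to rank two levels.

Call $(P,P',Q,Q')\in\mathcal P^4$ *$m$-confusing* if $\phi_{Q'}(1)\ge\phi_Q(1)$ and the laws $P*Q'$ and $P'*Q$ have the same first $m$ moments. Four laws appear because the agent learns only ratios between levels. Define
$$\Gamma_m=\sup\Big\{\log\frac{\phi_P(1)}{\phi_{P'}(1)}:(P,P',Q,Q')\text{ is $m$-confusing}\Big\}.$$
Then $\ell=\Gamma_0\ge\Gamma_1\ge\cdots$. Lemma 6 (with $Q=Q'$) and Lemma 3 give
$$\Big(\frac{r}{4(m+1)}\Big)^{m+1}\le\Gamma_m\le\frac{(2\ell)^{m+1}}{\beta^2(m+1)!}.$$
So every $\Delta\in(0,\ell)$ that is not a threshold lies in exactly one interval $(\Gamma_m,\Gamma_{m-1})$, and $m\sim\log(1/\Delta)/\log\log(1/\Delta)$ as $\Delta\to0$.

**Theorem 4.** *Let $\Gamma_m<\Delta<\Gamma_{m-1}$. There are $c',C'>0$, depending only on $\beta$ and $\Delta$, such that for all sufficiently large $d$:*

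*(a) `PowerElim` has $R(n)\le C'Kd^m\log(Kdn)$ on every $\Delta$-separated instance.*

*(b) On some $\Delta$-separated instance, every uniformly efficient algorithm has $\liminf_{n\to\infty}R(n)/\log n\ge c'd^m$.*

The lower bound exchanges two laws between two factors. This leaves the reward law of the optimal arms unchanged, so playing them reveals nothing.

*Proof.* (a) Let $\tau$ be as in Lemma 3 and $h=(md)^{-1/2}$. For large $d$, we have $h\le\tau$ and $h,\dots,mh\in\mathcal Z$. On the event in Lemma 1, Lemma 3 shows that no suboptimal level survives a stage with $12e^{m\ell^2/8}2^{-s}\le\tau h^m$. The first such stage ends after $O(BKd^m)$ steps.

(b) Fix an $(m-1)$-confusing quadruple with $\phi_P(1)>e^\Delta\phi_{P'}(1)$. We may assume that $\phi_Q(1)<1$. Otherwise $Q=Q'=\delta_0$, and both can be replaced by $\delta_{-\ell}$. Let $D=d-2$, $\epsilon=D^{-m}$, $A=1/(1-\phi_Q(1))$, and
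$$P_\epsilon=(1-\epsilon)P+\epsilon Q,\qquad Q'_\epsilon=(1-(1+A)\epsilon)Q'+\epsilon P'+A\epsilon\delta_0.$$
Then $\phi_{Q'_\epsilon}(1)\ge\phi_Q(1)+\epsilon(1-\phi_Q(1))>\phi_Q(1)$. Consider two instances:

| | Factor 1, level 1 | Factor 1, other levels | Factor 2, all levels | Other factors, all levels |
|---|---|---|---|---|
| $\theta$ | $P_\epsilon$ | $P'$ | $Q$ | $f$ |
| $\theta'$ | $Q$ | $Q'_\epsilon$ | $P_\epsilon$ | $f$ |

For large $d$, instance $\theta$ is $\Delta$-separated and its optimal arms are those with $a(1)=1$. These arms are suboptimal in $\theta'$, and their log-rewards have law $P_\epsilon*Q*f_D$ in both instances.

The log-rewards of the other arms have density $u=P'*Q*f_D$ in $\theta$. In $\theta'$, they have density
$$Q'_\epsilon*P_\epsilon*f_D\ge(1-(2+A)\epsilon)\,P*Q'*f_D+\epsilon^2u.$$
By Lemma 7, the divergence is $O(d^{-m})$. Each of these arms has regret at least $1-e^{-\Delta}$ in $\theta$, so Lemma 4 gives the claim. ∎

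### 5.5 Discussion

The same phenomenon occurs in the original matrix problem. Suppose that there are $K$ rows with values in $[\beta,1]$ and $L$ columns with values in $[\gamma,1]$, where $\gamma$ is known and small. Then $\mu$ in [1] can be of order $\gamma$. By (1), algorithms for arbitrary values can have relative regret of order $(K/\gamma)\log n$. The best possible cost per row is instead a power of $\lambda=\log(1/\gamma)$.

**Theorem 5.** *Fix $\beta$, $\Delta$, and $m\ge1$. There are $c',C'>0$ such that for all sufficiently small $\gamma$:*

*(a) If $\Delta>\Gamma_m$, some algorithm has $R(n)\le C'(K\lambda^{2m}+L/\gamma)\log(KLn)$ on every $\Delta$-separated instance.*

*(b) If $\Delta\le(r/(4m))^m$, then on some $\Delta$-separated instance every uniformly efficient algorithm has $\liminf_{n\to\infty}R(n)/\log n\ge c'K\lambda^{2m}$.*

As $\Delta\to0$, the best exponents in (a) and (b) are both $(2+o(1))\log(1/\Delta)/\log\log(1/\Delta)$.

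*Proof.* (a) Run `PowerElim` with the following changes. Blocks have $4^s$ steps, block sums are scaled by $|I_k|4^{-s}$, and $B$ is the smallest odd integer that is at least $8\log((mK+L)n^2)$. Rows are tested at $z=j/\lambda$ for $j\in[m]$, with radius $6\sqrt K\,e^{(\ell^2+m^2)/8}2^{-s}$. Columns are tested at $z=1$, over laws on $[-\lambda,0]$, with radius $6\sqrt{L/(\beta\gamma)}\,2^{-s}$.

Let $\lambda\ge\max\{m,1/\tau\}$. For one summand of a row estimate, the second moment divided by the squared mean is at most $Ke^{(\ell^2+m^2)/4}$, by (6) in Appendix A. For a column estimate it is at most $L/(\beta\gamma)$, because $\mathbb EU^2\le(\mathbb EU)^2/\eta$ for any $U\in[\eta,1]$. The proof of Lemma 1 therefore applies with the new radii.

By Lemma 3 with $h=1/\lambda$, all suboptimal rows are removed by a stage with $4^s=O(K\lambda^{2m})$. All suboptimal columns are removed once their radius is below $\min\{1,\Delta/2\}$, which happens by a stage with $4^s=O(L/\gamma)$.

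(b) Rescale $f$ to $[-\lambda/m,0]$, which changes $J$ to $Jm^2\ell^2/\lambda^2$. Let the log-value of every column follow the $m$-fold convolution of this density. Give the law $P_1$ of Lemma 6 to row 1, and $P_0$ to the other rows. With $D=m$, that lemma bounds the divergence by $O(\lambda^{-2m})$. As in the proof of Theorem 2, each of the $K-1$ suboptimal rows is chosen $\Omega(\lambda^{2m}\log n)$ times in expectation. ∎

## 6 Related Work

Katariya et al. [2] reduced the dependence on $\mu$ for Bernoulli rewards. Trinh et al. [3] attained the Bernoulli lower bound of [1] by viewing the problem as a unimodal bandit. Zimmert and Seldin [4] allow any number of factors, and their work is the closest to ours. Their bound depends on absolute differences of expected rewards, which here can be exponentially small in $d$. The tensor bandits in [5, 6] impose low rank on the expected rewards and assume additive noise. None of these works uses the factorization of the whole reward law.

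Our objective is an exponential utility of a sum. Fei et al. [7] prove that this utility forces exponential dependence on the episode length in general Markov decision processes. Our results concern independent summands, of which only the total is seen.

Several of our tools are known. Lower bounds by moment matching are standard in functional estimation [8] and for Gaussian mixtures [9]. Extrapolation from small values of a parameter also underlies Barvinok's quasi-polynomial algorithms [10]. The median of means goes back to [11]. Lemma 5 is a symmetrized form of the score-projection argument behind Stam's inequality, whose higher-order versions are studied in [12, 13]. Lemma 4 is the standard argument of Lai and Robbins, as presented in [14].

## 7 Conclusions

When the values are known to be bounded away from zero, the product structure reduces the learning time of a rank-1 bandit from exponential to quasi-polynomial in the number of factors, and no further. At a fixed gap, a moment problem gives the exact polynomial degree.

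Our upper bounds require that $\beta$ is known, as (1) shows they must. They also assume that the product is observed without additive noise. We have not optimized the constants or the running time. The degree at the thresholds $\Delta=\Gamma_m$ and the exact exponent in Theorem 5 remain open.

## A Upper Bound

For a quadruple $(P,P',Q,Q')\in\mathcal P^4$, let
$$H(z)=\phi_P(z)\phi_{Q'}(z)-\phi_{P'}(z)\phi_Q(z)=\int e^{zx}\,d(P*Q'-P'*Q)(x).$$

**Lemma 1.** *With probability at least $1-1/n$, no optimal level is eliminated and the following holds. Let a level with law $P'$ survive stage $s$, and let $P$ be the law of an optimal level of the same factor. Then there are $Q,Q'\in\mathcal P$ with $\phi_{Q'}(1)\ge\phi_Q(1)$ and $|H(z)|\le2\varepsilon_s(z)$ for all $z\in\mathcal Z$.*

*Proof.* For any law $P$ on an interval of length $\ell$, $(\log\phi_P)''$ is the variance of a law on that interval, so it is at most $\ell^2/4$. Integrating twice gives
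$$\phi_P(2z)\le e^{\ell^2z^2/4}\phi_P(z)^2.\tag{6}$$

Condition on the history before stage $s$. The steps in the stage are i.i.d. In each step, the log-values of the factors are independent, and that of factor $k$ has law $\bar P_k=|I_k|^{-1}\sum_{i\in I_k}P_{k,i}$. So $|I_k|\mathbb 1\{a_t(k)=i\}Y_t^z$ has mean
$$g_{k,i}(z)=\phi_{P_{k,i}}(z)\prod_{k'\ne k}\phi_{\bar P_{k'}}(z).$$
By (6), its second moment is at most $K\sigma(z)^2g_{k,i}(z)^2$.

By Chebyshev's inequality, one block has relative error above $\varepsilon_s(z)/3$ with probability at most $1/4$. By Hoeffding's inequality, the median has such an error with probability at most $e^{-B/8}$. There are at most $nKd^3$ estimates over all stages. So with probability at least $1-1/n$, none of them has such an error.

Assume this event. Since $(1+\varepsilon/3)/(1-\varepsilon/3)\le e^\varepsilon$ for $\varepsilon\in[0,1]$, the true pair $(P_{k,j},P_{k,i})$ always fits $(j,i)$. Hence an optimal level is never beaten.

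If level $i$ survives, then it is not beaten by the optimal level $j$, so some fitting pair has $\phi_{Q'}(1)\ge\phi_Q(1)$. The true pair also fits. Therefore, whenever $\varepsilon_s(z)\le1$, the logarithms of the two products in $H(z)$ differ by at most $2\varepsilon_s(z)$. Both products lie in $(0,1]$, so $|H(z)|\le2\varepsilon_s(z)$. When $\varepsilon_s(z)>1$, this bound is trivial. ∎

**Lemma 2.** *On the event in Lemma 1, every level that survives stage $s$ has gap at most $b_m+2^{-s}\sqrt{V_m}$, for all $m\in[d]$.*

*Proof.* Let $\Delta'$ be the gap, and take the quadruple from Lemma 1. Then
$$H(1)\ge\phi_Q(1)(\phi_P(1)-\phi_{P'}(1))\ge\beta^2\Delta',\qquad\sup_{z\ge0}|H^{(m+1)}(z)|\le(2\ell)^{m+1}.\tag{7}$$
The second bound holds because $H^{(m+1)}(z)$ is a difference of two terms with the same sign, each at most $(2\ell)^{m+1}$ in absolute value.

Let $h=(md)^{-1/2}$, and interpolate $H$ at $0,h,\dots,mh\in[0,1]$. We have $H(0)=0$ and $|H(jh)|\le12e^{m\ell^2/8}2^{-s}$. At $z=1$, the $j$-th Lagrange basis polynomial is at most $h^{-m}/(j!(m-j)!)$ in absolute value. The interpolation error formula gives
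$$H(1)\le12e^{m\ell^2/8}2^{-s}\frac{(2/h)^m}{m!}+\frac{(2\ell)^{m+1}}{(m+1)!}.$$
If $m=d$, then $1$ is a node and the last term is absent. Finally, use $(2/h)^m/m!\le(4e^2d/m)^{m/2}$ and divide by $\beta^2$. ∎

**Lemma 3.** *We have $\Gamma_m\le\beta^{-2}(2\ell)^{m+1}/(m+1)!$. Moreover, for any $\Delta>\Gamma_m$ there is $\tau>0$ with the following property. If $\phi_{Q'}(1)\ge\phi_Q(1)$, $0<h\le\tau$, and $|H(jh)|\le\tau h^m$ for all $j\in[m]$, then $\phi_P(1)<e^\Delta\phi_{P'}(1)$.*

*Proof.* For an $m$-confusing quadruple, $H$ and its first $m$ derivatives vanish at $0$. The first claim follows from (7) and Taylor's theorem.

Suppose that the second claim fails along a sequence $\tau\to0$. Since $\mathcal P$ is weakly compact, we may assume that the offending quadruples converge. For $j\le m$, the $j$-th forward difference of $H$ at $0$ with step $h$, divided by $h^j$, equals
$$\int\Big(\frac{e^{hx}-1}{h}\Big)^jd(P*Q'-P'*Q)(x).$$
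Its absolute value is at most $2^j\tau h^{m-j}\to0$, and the integrand tends to $x^j$ uniformly on $[-2\ell,0]$. So the limit quadruple is $m$-confusing. It also has $\phi_P(1)\ge e^\Delta\phi_{P'}(1)$, which contradicts $\Delta>\Gamma_m$. ∎

## B Lower Bound

**Lemma 4.** *Let $\theta$ and $\theta'$ be two bandit instances. Let $S$ be a set of arms that contains no optimal arm of $\theta$ and every optimal arm of $\theta'$. Suppose that the reward laws agree outside $S$, and that their divergence from $\theta$ to $\theta'$ is at most $\kappa$ on $S$. If $R(n)=o(n^\alpha)$ on both instances for all $\alpha>0$, then the number $T$ of pulls in $S$ satisfies $\liminf\mathbb E_\theta T/\log n\ge1/\kappa$.*

*Proof.* By the chain rule and the Bretagnolle–Huber inequality [14, Lemma 15.1 and Theorem 14.2],
$$\tfrac12e^{-\kappa\mathbb E_\theta T}\le\mathbb P_\theta(T>n/2)+\mathbb P_{\theta'}(T\le n/2).$$
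By Markov's inequality, the right side is $o(n^{\alpha-1})$ for every $\alpha>0$. ∎

The next two lemmas also hold for any rescaling of $f$, with the corresponding $J$.

**Lemma 5.** *Let $\pi$ be a density, $\nu$ be a function with $|\nu|\le\Lambda\pi$, and $p=\pi*f_D$. For $1\le m\le D$, we have $\nu*f_D^{(m)}=\xi p$ for a function $\xi$ with*
$$\|\xi\|_{L^2(p)}^2\le\Lambda^2(Jm/D)^m.$$
*If $m=1$, then also $\|\xi\|_{L^q(p)}=O(\Lambda D^{-1/2})$ for each fixed $q\ge2$.*

*Proof.* Let $X\sim\pi$ and $Z_1,\dots,Z_D\sim f$ be independent. Let $\rho=f'/f$ and
$$U=\binom Dm^{-1}\sum_{S\subseteq[D],\,|S|=m}\ \prod_{k\in S}\rho(Z_k).$$
Since $f_D^{(m)}=(f')^{*m}*f^{*(D-m)}$, every bounded measurable $\psi$ satisfies
$$\mathbb E\Big[\psi\Big(X+\sum_kZ_k\Big)\frac{\nu(X)}{\pi(X)}U\Big]=\int\psi\cdot(\nu*f_D^{(m)}).$$
So we can take $\xi$ to be the conditional expectation of $U\nu(X)/\pi(X)$ given $X+\sum_kZ_k$. By Jensen's inequality, $\|\xi\|_{L^q(p)}\le\Lambda\|U\|_q$.

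The scores are independent and centered, so the products in $U$ are orthogonal. Hence $\mathbb EU^2=J^m/\binom Dm\le(Jm/D)^m$. For $m=1$, $U$ is an average of centered i.i.d. variables with all moments finite, so $\|U\|_q=O(D^{-1/2})$ by the Marcinkiewicz–Zygmund inequality. ∎

**Lemma 6.** *Let $m\ge1$ and $0<\Delta\le(r/(4m))^m$. There are $P_0,P_1\in\mathcal P$ with the same first $m-1$ moments such that $\phi_{P_1}(1)=e^\Delta\phi_{P_0}(1)<1$ and, for all $D\ge m$,*
$$\mathrm{KL}(P_0*f_D\,\|\,P_1*f_D)\le2\Delta^2(4Jm/D)^m.$$

*Proof.* Let $h=r/m$, and let $\pi$ be the $m$-fold convolution of the uniform density on $[-h,0]$. The signed measure $\omega=2^{-m}(\delta_0-\delta_{-h})^{*m}$ annihilates polynomials of degree below $m$. Its positive and negative parts $\omega_\pm$ have mass $1/2$ each. Moreover,
$$\omega*f_D=(-h/2)^m\,\pi*f_D^{(m)}.$$

For $t\in[0,1]$, let $P^t=\pi/2+(1-t)\omega_-+t\omega_+\in\mathcal P$. Since $\phi_{P^t}(1)<1$ and $h\le1$,
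$$\log\frac{\phi_{P^t}(1)}{\phi_{P^0}(1)}\ge\phi_{P^t}(1)-\phi_{P^0}(1)=t\Big(\frac{1-e^{-h}}2\Big)^m\ge t(h/4)^m.$$
By continuity, the left side equals $\Delta$ for some $t\in(0,1]$, and then $t(h/4)^m\le\Delta$. Set $P_0=P^0$ and $P_1=P^t$.

We have $P_1*f_D\ge\frac12\pi*f_D$. Bounding the KL divergence by the $\chi^2$ divergence and applying Lemma 5 with $\nu=\pi$,
$$\mathrm{KL}(P_0*f_D\|P_1*f_D)\le2t^2(h/2)^{2m}(Jm/D)^m\le2\Delta^2(4Jm/D)^m.\qquad∎$$

**Lemma 7.** *Fix $m\ge1$, $A'>0$, and two laws $F$ and $G$ on $[-2\ell,0]$ with the same first $m-1$ moments. Let $u=F*f_D$, $v=G*f_D$, and $\epsilon=D^{-m}$. Any density $\tilde v\ge(1-A'\epsilon)v+\epsilon^2u$ satisfies $\mathrm{KL}(u\|\tilde v)=O(D^{-m})$ as $D\to\infty$.*

*Proof.* Let $\pi$ be uniform on $[-2\ell,0]$ and $p=\pi*f_D$. Suppose that a finite signed measure $\omega$ on this interval annihilates polynomials of degree below $j$. Then
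$$\nu(x)=\int_{y\le x}\frac{(x-y)^{j-1}}{(j-1)!}\,d\omega(y)$$
is bounded, vanishes outside the interval, and has $j$-th distributional derivative $\omega$. So $\omega*f_D=\nu*f_D^{(j)}$, and Lemma 5 applies.

We use this for $F-G$ with $j=m$, and for $F-\pi$ and $G-\pi$ with $j=1$. With $q=4m+4$ and all norms taken under $p$, we get
$$\|(u-v)/p\|_2^2=O(D^{-m}),\qquad\|u/p\|_2=O(1),\qquad\|v/p-1\|_q=O(D^{-1/2}).$$

Let $E=\{v\ge p/2>0\}$. Markov's inequality gives $\int_{E^c}p=O(D^{-2m-2})$. The Cauchy–Schwarz inequality then gives $\int_{E^c}u=O(D^{-m-1})$. Since $\log x\le x-1$ and $\int_E(u-v)\le\int_{E^c}v\le\int_{E^c}p$,
$$\int_Eu\log\frac uv\le\int_E\frac{(u-v)^2}{v}+\int_E(u-v)\le2\|(u-v)/p\|_2^2+\int_{E^c}p=O(D^{-m}).$$
Finally, we use $\tilde v\ge(1-A'\epsilon)v$ on $E$ and $\tilde v\ge\epsilon^2u$ on $E^c$:
$$\mathrm{KL}(u\|\tilde v)\le\int_Eu\log\frac uv+\log\frac1{1-A'\epsilon}+2m\log D\int_{E^c}u=O(D^{-m}).\qquad∎$$
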